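# THE CONVERGENCE RATE ATTAINABLE IN POLYNOMIAL TIME IN REGULARIZED STOCHASTIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

A stochastic program whose decisions are Lipschitz maps from $\mathbb R^k$ to $\mathbb R^m$ can be solved from $n$ observations with an error that decays as a power of $n$, provided that the regularized empirical risk can be minimized. Keeping the dimensions and the loss fixed, we answer two questions:

1. How much time does accuracy $\varepsilon$ take, if the slope of the solution may exceed the prescribed one by a factor $\Lambda\ge1$?
2. What convergence rate remains when the computing time is polynomial in $n$?

Power rates survive if $\min\{k,m\}=1$. For $k\ge3$ and $m\ge2$, apart from a polynomial overhead, the logarithm of the time is $[\varepsilon^3(\Lambda^3-1+\varepsilon)]^{-(k-1)/6}$ up to logarithmic factors. The best polynomial-time rate is then $(\log n)^{-3/(2k-2)+o(1)}$. For $k=2$ and $m\ge 2$ the rate is also logarithmic. The upper bounds hold for every efficiently computable Lipschitz loss. The lower bounds hold for the loss of phase retrieval, under the randomized exponential time hypothesis.

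*Keywords:* stochastic programming problem, Tikhonov's regularization, Lipschitz decision rules, convergence rate, computational complexity

*Classification:* 90C15, 90C60, 68Q17

## 1. PROBLEM SETTING

We study the stochastic program of Gordienko and Gryazin [8], in which the decision is a Lipschitz map and the loss need not be convex.

Let $(X,Y)$ have a law $\boldsymbol P$ on $\mathcal X\times\mathcal Y$, where $\mathcal X=[0,1]^k$ and $\mathcal Y=[-1,1]^m$. We write $|\cdot|$ for Euclidean norms and $\|f\|_L$ for the Lipschitz constant, or *slope*, of a map $f$. Given a *loss function* $\mathcal L:\mathcal Y\times\mathcal Y\to[0,\infty)$ and $\Lambda\ge1$, put

$$F_\Lambda:=\{f:\mathcal X\to\mathcal Y:\|f\|_L\le\Lambda\},\qquad R(f):=E\mathcal L(Y,f(X)),\tag{1}$$

$$R^*_\Lambda:=\inf_{f\in F_\Lambda}R(f),\qquad R^*:=R_1^*.\tag{2}$$

The law $\boldsymbol P$ is seen only through independent observations $(X_i,Y_i)$, $i\le n$. Their empirical distribution is $\boldsymbol P_n$, and

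$$R_n(f):=\frac1n\sum_{i=1}^n\mathcal L(Y_i,f(X_i)).\tag{3}$$

One wants to estimate $R^*$ and to find a rule whose risk is close to it.

It is shown in [8], even for heavy-tailed data, that approximate minimizers of a regularized version of (3) converge at a power rate. These minimizers are taken as given. Our aim is to determine the rate when they, or any other estimates, have to be computed.

## 2. ASSUMPTIONS AND EXAMPLE

The dimensions and the loss are fixed throughout. Positive constants $c,C$ depend only on them and on other parameters declared fixed, and may change from line to line.

**Assumption 1.** For some $L>0$ and all $y,y',u,u'\in\mathcal Y$,

$$|\mathcal L(y,u)-\mathcal L(y',u')|\le L(|y-y'|+|u-u'|).$$

**Assumption 2.** At rational arguments, $\mathcal L$ can be computed to $t$ digits in time polynomial in $t$ and in the length of the arguments.

Algorithms may be randomized. They read binary digits of the observations, and their time is counted in bit operations. To *find* a rule $f$ means to produce a program that evaluates it. An evaluation may take the stated time, multiplied by a polynomial in the numbers of input and output digits.

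Our lower bounds on time use the following standard hypothesis, in its randomized form (see [4, 11]).

**Hypothesis (ETH).** No algorithm decides, with error probability at most $1/3$ and in time $2^{o(M)}$, whether a 3-CNF formula with $M$ clauses is satisfiable.

**Example 1.** For $m\ge2$ let

$$\mathcal L_0(y,u):=\big|\,|u_1\cos\pi y_1+u_2\sin\pi y_1|-y_2\,\big|.\tag{4}$$

This is the absolute loss of phase retrieval: one observes the magnitude $y_2$ of a projection of $f(X)$, but not its sign. Assumptions 1 and 2 hold.

Suppose that along a unit segment, with positive weight at its ends, the data ask for $|f_1(t)|=t$ and $|f_2(t)|=a$, where $a$ is small. Both rules $(t,a)$ and $(t,-a)$ are perfect. A rule that switches from one to the other over a length $\ell$ loses about $a\ell$ in the second coordinate. If slope 2 is allowed, we can take $\ell\asymp a$, and the switch costs about $a^2$. With slope 1, the first coordinate falls behind by about $a^2/\ell$ and cannot catch up, so the cheapest switch costs about $a^{3/2}$.

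These two orders, made precise in Lemma 3, account for the exponents below.

## 3. REGULARIZATION AND COMPUTING TIME

The procedure of [8] minimizes, up to an error of order $\alpha$, Tikhonov's functional

$$G_{n,\alpha}(f):=R_n(f)+\alpha V(f),\qquad V(f):=L\max\{1,\|f\|_L\}.\tag{5}$$

Over $F_1$ this is a minimization under an exact constraint on the slope. Over all Lipschitz maps, the permitted error lets the slope grow by a constant. We cover both cases by seeking $f\in F_\Lambda$ with $R(f)\le R^*+\varepsilon$.

For convex losses, Lipschitz regression is a convex program, and fast algorithms are known (see [9, 21]). For scalar decisions, nonconvex losses can be handled by minimum cuts [12, 19].

The closest negative results that we know are qualitative. Papadimitriou and Tsitsiklis [17] proved that a team decision problem with Lipschitz cost cannot be solved in time polynomial in $1/\varepsilon$, unless P = NP. Keysers and Unger [13] proved that a discrete problem of elastic matching of planar images is NP-complete. Brady, Guth and Manin [3] proved that the least slope of a homologically nontrivial map to a sphere is hard to approximate. Sharp dependence of time on accuracy is known for some other geometric problems, such as Euclidean tours [15].

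To our knowledge, the following two problems have not been solved for (1)–(3):

(1) Determination of the time needed for a given accuracy $\varepsilon$ and slope $\Lambda$, in particular for the minimization of (5).

(2) Determination of the best convergence rate among polynomial-time procedures.

## 4. THE COST OF ACCURACY AND THE CONVERGENCE RATE

Let $\varkappa$ be the Kantorovich distance for the norm $|x|+|y|$. The next proposition combines inequality (26) of [8] with Theorem 1 of [6].

**Proposition 1.** Under Assumption 1, for every Lipschitz $f$ and every $\boldsymbol P$,

$$|R(f)-R_n(f)|\le V(f)\,\varkappa(\boldsymbol P,\boldsymbol P_n),\qquad E\varkappa(\boldsymbol P,\boldsymbol P_n)\le Cn^{-1/(k+m)}\log(1+n).$$

The logarithm can be omitted if $k+m\ge3$.

From now on $0<\varepsilon\le1/2$ and $1\le\Lambda\le1/\varepsilon$ are rational numbers with $O(\log(1/\varepsilon))$ digits. Define

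$$r:=\varepsilon^{1/2}(\Lambda^3-1+\varepsilon)^{1/6},\qquad K:=r^{-(k-1)}.\tag{6}$$

Then $\varepsilon^{2/3}\le r\le\sqrt{\varepsilon\Lambda}\le1$. The two main cases are

$$K=\varepsilon^{-2(k-1)/3}\ \text{ if }\Lambda=1,\qquad K\asymp(\varepsilon\Lambda)^{-(k-1)/2}\ \text{ if }\Lambda\ge1+c.\tag{7}$$

**Theorem 1.** Let Assumptions 1 and 2 hold. Given the sample, $\varepsilon$ and $\Lambda$, a deterministic algorithm finds $f\in F_\Lambda$ with

$$R_n(f)\le\inf_{F_1}R_n+\varepsilon,\quad\text{and hence}\quad R(f)\le R^*+\varepsilon+2L\Lambda\,\varkappa(\boldsymbol P,\boldsymbol P_n),\tag{8}$$

in time $(n/\varepsilon)^C\exp\{CK\log^C(3K)\}$. If $\min\{k,m\}=1$, time $(n/\varepsilon)^C$ suffices.

The next theorem shows that the same problem contains satisfiability problems of size almost $K$. It uses no unproved hypothesis. Put $K':=K$ if $k\ge3$, and $K':=(\varepsilon\Lambda)^{-1/2}$ if $k=2$.

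**Theorem 2.** Let $\min\{k,m\}\ge2$ and $\mathcal L=\mathcal L_0$. There is a constant $C_0$ with the following property. Given $\varepsilon$, $\Lambda$ and a 3-CNF formula with $M$ clauses, where

$$C_0M\log^{C_0}(3M)\le K',\tag{9}$$

one can construct, in time $\varepsilon^{-C}$, a number $R_0$ and a list of rational points whose uniform distribution $\boldsymbol P$ satisfies:

(i) $R(f)\ge R_0$ for every rule $f$;

(ii) if the formula is satisfiable, then $R(f_*)=R_0$ for some $f_*\in F_1$;

(iii) if it is not satisfiable, then $R^*_\Lambda\ge R_0+3\varepsilon$.

In the following corollary, the positive statements hold for every loss satisfying Assumptions 1 and 2. The negative statements hold for $\mathcal L_0$ under ETH. A guarantee must hold with probability at least $2/3$, for every $\boldsymbol P$ (in (c), for every sample), and for all large $n$, $1/\varepsilon$ or $1/\alpha$, respectively.

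**Corollary 1.** Let $\min\{k,m\}\ge2$, and fix a small $\nu>0$.

(a) Put $\theta:=\frac{3}{2(k-1)}$. In time polynomial in $n$ one can estimate $R^*$, and find a rule in $F_1$ that approximately attains it, with error at most $(\log n)^{-\theta+\nu}$. If $k\ge3$, neither task can be done in polynomial time with error $(\log n)^{-\theta-\nu}$. If $k=2$, neither can be done with error $(\log n)^{-2-\nu}$.

(b) In time polynomial in $1/\varepsilon$ one can find $f$ with

$$R(f)\le R^*+\varepsilon,\qquad \|f\|_L\le\varepsilon^{-1}[\log(1/\varepsilon)]^{-\frac2{k-1}+\nu}.$$

This is impossible with $-\nu$ in place of $\nu$.

(c) Fix $\Lambda_0\ge1$ and $h_*>0$. A Lipschitz rule $f$ with

$$G_{n,\alpha}(f)\le\inf_{F_{\Lambda_0}}G_{n,\alpha}+h_*\alpha\tag{10}$$

can be found in time $n^{O(1)}\exp\{\alpha^{-\frac{k-1}2-\nu}\}$, but not in time $n^{O(1)}\exp\{\alpha^{-\frac{k-1}2+\nu}\}$.

**Remark 1.** A weaker hypothesis gives a dichotomy. By Theorems 1 and 2, unless $\mathrm{NP}\subset\mathrm{BPP}$, power rates for estimating $R^*$ are attainable in polynomial time for all the above losses if and only if $\min\{k,m\}=1$.

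**Remark 2.** Minimization of (5) over all Lipschitz maps with error $h_*\alpha$ implies (10), so the lower bound in (c) applies to the procedure of [8]. Conversely, the proof in [8] compares the output only with an optimal rule $f_*$. Hence (10) suffices for that proof when $\|f_*\|_L\le\Lambda_0$. Part (b) shows that a small risk is easy to obtain if slopes near $1/\varepsilon$ are accepted, and that such slopes are unavoidable in polynomial time.

**Remark 3.** For $k=2$ the bounds match when $\Lambda\ge1+c$, but not when $\Lambda$ is close to 1. The exponent in (a) then lies between $3/2$ and $2$, and we do not determine it.

P r o o f . [Proof of Corollary 1] The positive parts of (a) and (b) follow from (7), Theorem 1 and Proposition 1. In (a), estimate $R^*$ by $R_n(f)$.

For the positive part of (c), let $\mathrm{pr}$ be the projection onto $\mathcal Y$. Apply Theorem 1 to the losses $\mathcal L(y,\mathrm{pr}(tu))$, where $t$ runs over a fixed fine grid in $[1,\Lambda_0+1]$. Use a fixed $\Lambda>1$ close to 1, and take $\varepsilon$ to be a small multiple of $h_*\alpha$. This gives a rule in $F_{t\Lambda}$ with empirical risk at most $\inf_{F_t}R_n+\varepsilon$. The rule with the least value of $R_n+\alpha Lt\Lambda$ satisfies (10).

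Now suppose that one of the excluded algorithms exists. In (a), let $\varepsilon$ be its error, rounded up, and let $\Lambda=1$. In (b), let $\Lambda$ be its slope bound. In (c), let $\varepsilon=(h_*+1)\alpha$ and $\Lambda=1+(h_*+1)/L$. Given a formula, take $n$, $1/\varepsilon$ or $1/\alpha$, respectively, to be the least power of two for which (9) holds. Then $K'=M^{1+o(1)}$. By (7), the construction of Theorem 2 and the algorithm together take time $\exp\{O((K')^{1-c})\}=2^{o(M)}$.

In (a) and (b), run the algorithm on samples from $\boldsymbol P$. If it returns a rule, compute the risk of that rule on the finite support of $\boldsymbol P$. By (ii) and (iii), the result decides satisfiability.

In (c), use the list itself as the sample. Evaluate $G_{n,\alpha}$ at the output to within $\alpha/3$, measuring the slope on the list only. By Kirszbraun's theorem (stated below), this is the value of $G_{n,\alpha}$ at some rule. For a satisfiable formula it is at most $R_0+(L+h_*)\alpha$. For an unsatisfiable one it exceeds $R_0+(L+h_*+1)\alpha$. Indeed, otherwise (i) gives a rule in $F_\Lambda$ with risk at most $R_0+\varepsilon$, contrary to (iii). In each case ETH fails. □

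## 5. THE ALGORITHM

We use Kirszbraun's theorem [14]: a map from a subset of a Euclidean space to another Euclidean space extends to the whole space with the same slope. By projecting, we can keep its values in $\mathcal Y$.

The algorithm follows Arora's scheme of shifted dyadic cubes with portals [1]. It also uses the fact, familiar from Steiner spanners [16], that a detour through a distant portal has a cost of second order. Namely, if $w=(1-s)x+sy$ with $0<s<1$, then for any $p$,

$$(|x-p|+|p-y|)^2\le\frac{|x-p|^2}{s}+\frac{|y-p|^2}{1-s}=|x-y|^2+\frac{|p-w|^2}{s(1-s)}.\tag{11}$$

It suffices to prove (8) with $C\varepsilon$ in place of $\varepsilon$, since dividing $\varepsilon$ by a constant changes $K$ by a bounded factor. All losses are computed to within $\varepsilon$.

Let $\delta=2^{-J}$ be the largest power of two not exceeding $\varepsilon^2/\Lambda$. Subdivide $[0,2]^k$ dyadically down to cubes of side $\delta$, and call their centers *sites*. A *table* is a map from the sites to $\mathcal Y$. The *levels* are the $J+1$ numbers $\ell=1,1/2,\dots,\delta$. For distinct sites $x,y$, let $\ell(x,y)$ be the largest level at which they lie in different cubes. These two cubes are siblings.

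Move each $X_i$ to a nearest site in $\mathcal X$. This changes $R_n$ on $F_\Lambda$ by at most $C\varepsilon$. Then translate the data and the rules by $(\tau,\dots,\tau)$, where $\tau\in\delta\mathbb Z\cap[0,1)$. We keep the notation $X_i$ and $R_n$.

**Lemma 1.** Let $k\ge2$. There is a constant $A\ge2$ such that, for each $\rho\in\{1/2,1/4,\dots\}$, one can compute in time $(n/\varepsilon)^C\exp\{C\rho^{1-k}\log^2(1/\rho)\}$ a table $g$ with $R_n(g)\le\inf_{F_1}R_n+C\varepsilon$ and

$$|g(x)-g(y)|^2\le|x-y|^2+A^2\rho^2\ell(x,y)^2,\qquad x\ne y.\tag{12}$$

P r o o f . Put

$$H_\ell:=\ell\mathbb Z+\{0,\pm\rho\ell,\pm2\rho\ell,\pm4\rho\ell,\dots,\pm\ell/2\}.$$

Let $\Pi_\ell$ consist of the points of $\rho\ell\mathbb Z^k$ with at least one coordinate in $H_\ell$. Note that $\Pi_{2\ell}\subset\Pi_\ell$. For a dyadic cube $U$ of side $\ell$, let $tU$ be the concentric cube of side $t\ell$. The *portals* of $U$ are the points of $\Pi(U):=\Pi_\ell\cap5U$. There are at most $C\rho^{1-k}\log(1/\rho)$ of them, and the center of $U$ is among them.

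A *label* of $U$ is a map $g_U:\Pi(U)\to\mathcal Y\cap(\rho^2\ell/m)\mathbb Z^m$. A choice of labels for all cubes is *admissible* if

$$|g_U(p)-g_{U'}(p')|\le|p-p'|+2\rho^2\max\{\ell,\ell'\}\tag{13}$$

for all $p\in\Pi(U)$ and $p'\in\Pi(U')$, whenever $U$ and $U'$, of sides $\ell$ and $\ell'$, are equal, are siblings, or are parent and child. Such a choice defines a table by $g(x):=g_U(x)$, where $U$ is the smallest cube containing $x$.

Extend any $f\in F_1$ to $\mathbb R^k$ and round its values toward zero. This gives admissible labels. So the table of the best admissible choice satisfies the required bound on $R_n$.

That choice is found by dynamic programming. For each cube and each label, store the least loss of the data inside the cube, and compute it by enumerating the labels of the $2^k$ children. By (13), the values of one label lie within $C\ell$ of each other. Hence each cube has at most

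$$(C\rho^{-2}\delta^{-1})^m(C\rho^{-2})^{m|\Pi(U)|}$$

relevant labels, which gives the stated time.

To prove (12), we first show that for a large constant $A_1$,

$$|g(x)-g_U(p)|\le|x-p|+A_1\rho^2\ell\tag{14}$$

whenever $x$ is a site in a cube $U$ of side $\ell$ and $p\in\Pi(U)$. For the smallest cubes this follows from (13). Otherwise let $U'$ be the child containing $x$.

If $p\in5U'$, put $p':=p$, which is a portal of $U'$. If not, let $w$ be the point where the segment $[x,p]$ leaves $3U'$. One coordinate of $w$ is a multiple of $\ell/2$, so some $p'\in\Pi(U')$ has $|p'-w|\le C\rho\ell$. Moreover, $|w-x|$ and $|w-p|$ lie between $\ell/2$ and $C\ell$, so (11) applies with $s$ bounded away from 0 and 1. In both cases

$$|x-p'|+|p'-p|\le|x-p|+C\rho^2\ell.$$

By (13) and induction, the left side of (14) is at most $|x-p|+(A_1/2+C+2)\rho^2\ell$. This proves (14).

Now let $x,y$ lie in distinct siblings $U,U'$ of side $\ell=\ell(x,y)$. In some coordinate $j$ they are separated by a multiple of $\ell$. By the symmetries of $H_\ell$, we may assume that $x_j<0<y_j\le\ell$ and $|x_j|\le y_j$. Let $t$ be the power of two in $(y_j/4,y_j/2]$. The point $w=(1-s)x+sy$ with $w_j=t$ has $1/4\le s\le3/4$.

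Either $t\in H_\ell$ or $t<\rho\ell$. Hence some $p\in\Pi_\ell$ differs from $w$ by at most $\rho\ell$ in each coordinate. It is a portal of both $U$ and $U'$. By (13) and (14),

$$|g(x)-g(y)|\le|x-p|+|p-y|+C\rho^2\ell.$$

All the distances here are at most $C\ell$. Squaring and using (11) gives (12). □

The next lemma repairs the violation of the slope constraint in (12). The repair is much smaller on average than $\rho$.

**Lemma 2.** Let $k\ge2$. One can compute from $\varepsilon$ and $\Lambda$ a value $\rho\ge cr/\log(3K)$ such that the following holds for at least one shift $\tau$. For every table $g$ satisfying (12) there is $f:\mathbb R^k\to\mathcal Y$ with $\|f\|_L\le\Lambda$ and

$$\frac1n\sum_{i=1}^n|f(X_i)-g(X_i)|\le C\varepsilon.\tag{15}$$

P r o o f . Write $b:=A\rho$. Below we choose $\kappa>0$ and a map $\Phi:\mathbb R^k\to\mathbb R^k$ that does not decrease distances and satisfies, for each level $\ell$,

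$$|\Phi(x)-\Phi(y)|^2\ge|x-y|^2+b^2\ell^2\tag{16}$$

whenever some $x_j,y_j$ are separated by a multiple of $\ell$ and $|x_j-y_j|\ge\kappa\ell$.

For a site $x$, let $e(x)$ be the largest level $\ell$ such that some coordinate of $x$ is within $\kappa\ell$ of $\ell\mathbb Z$. Put $e(x):=0$ if there is no such level. Take orthonormal vectors $\mathbf v_x$, one for each site, in an auxiliary Euclidean space, and set

$$\hat x:=(\Phi(x),\,b\,e(x)\mathbf v_x).$$

The map $\hat x\mapsto g(x)$ has slope at most 1. Indeed, if $e(x)\ge\ell(x,y)$, the extra coordinates supply the last term of (12). Otherwise (16) supplies it. Extend this map to a map $\Gamma$ by Kirszbraun's theorem, and put $f(x):=\Gamma(\Lambda x,0)$. Then $\|f\|_L\le\Lambda$ and

$$|f(x)-g(x)|\le|\Phi(x)-\Lambda x|+b\,e(x).\tag{17}$$

The right side does not depend on $g$. It therefore suffices to bound by $C\varepsilon$ its mean $E_\tau$ over a uniform shift, at each data point $x$.

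Modulo $\ell$, each coordinate of $x$ is uniform on the odd multiples of $\delta/2$. Thus

$$\mathbb P_\tau\{\operatorname{dist}(x_j,\ell\mathbb Z)\le t\}\le4t/\ell,\qquad E_\tau e(x)\le8k\kappa.\tag{18}$$

*Case $\Lambda\ge2$.* Take the largest $\rho$ with $b\le r$, and put $\Phi(x):=\Lambda x$ and $\kappa:=2b/\Lambda$. Then (16) holds because $(\Lambda^2-1)\kappa^2\ge b^2$. The mean of (17) is at most $16kb^2/\Lambda\le16k\varepsilon$.

*Case $\Lambda<2$.* Put $\eta:=(\Lambda-1+\varepsilon)/(J+1)$, and take the largest $\rho$ with

$$b^2\le\eta^{1/3}\varepsilon/(J+1).$$

Then $\rho\asymp r(J+1)^{-2/3}$. This is as large as claimed, because $r^2\le2\varepsilon$ gives $J+1\le C\log(3K)$. Set $\kappa:=b\eta^{-1/3}$ and $\sigma:=b\eta^{1/3}$. Since $b^2\le\eta^{4/3}$, we have $\sigma\le\eta$. Define

$$z(t):=\sum_\ell\big(\sigma\ell-\eta\,(t\bmod\ell)\big)_+,\qquad\Phi(x)_j:=(\Lambda+\varepsilon)x_j+z(x_j).$$

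The term of level $\ell$ jumps up by $\sigma\ell$ at each multiple of $\ell$, and elsewhere decreases at a rate of at most $\eta$. Hence $\Phi(x)_j-x_j$ is a nondecreasing function of $x_j$ with at least these jumps. So $\Phi$ does not decrease distances, and (16) holds because $2\kappa\sigma\ge b^2$.

By (18), $E_\tau z(x_j)\le8\sigma^2/\eta$. The mean of (17) is therefore at most

$$C(\varepsilon+\sigma^2/\eta+b\kappa)=C(\varepsilon+2b^2\eta^{-1/3})\le C\varepsilon.\qquad\square$$

P r o o f . [Proof of Theorem 1] Let $k\ge2$. For each of the $1/\delta$ shifts, compute $g$ by Lemma 1, with $\rho$ from Lemma 2. Then minimize the left side of (15) over tables of slope at most $\Lambda$. This is a convex program whose feasible set contains the ball of radius $\delta/2$ about zero. The ellipsoid method [10] returns, in polynomial time, a feasible rational table that is optimal to within $\varepsilon$. Keep the table with the least empirical risk. By the two lemmas, this risk is at most $\inf_{F_1}R_n+C\varepsilon$.

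If $\min\{k,m\}=1$, minimize $R_n$ directly over tables of slope at most 1 with values in $\frac{\varepsilon\delta}{2m}\mathbb Z^m$. Rounding $(1-\varepsilon)f$, for $f\in F_1$, gives such a table, so the same bound holds. For $k=1$, only consecutive sites need to be compared, and dynamic programming takes polynomial time. For $m=1$, encode a table by the truth values of the statements $g(x)\ge t$. The constraints become implications between these statements, and $R_n$ becomes affine. This is a closure problem, solved by one minimum cut [19].

It remains to turn the table into a rule. Regard it as a piecewise constant map, extended to $\mathbb R^k$ by projection onto $[0,2]^k$. This map is within $C\Lambda\delta$ of a map of slope $\Lambda$. Its moving average over cubes of side $\varepsilon/\Lambda$ therefore has slope at most $\Lambda+C\Lambda^2\delta/\varepsilon\le\Lambda(1+C\varepsilon)$. Divide the average by $1+C\varepsilon$. The result is an explicit rule in $F_\Lambda$ within $C\varepsilon$ of the table. The second inequality in (8) follows from Proposition 1. □

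## 6. THE LOWER BOUND

We transmit Boolean values along segments like the one in Example 1. The logical problem to be encoded is the following.

**Proposition 2.** There are constants $\Delta,\gamma>0$ and a polynomial-time map with these properties. It turns a 3-CNF formula with $M$ clauses into a system of $M'\le CM\log^C(3M)$ constraints in variables $\sigma_j\in\{-1,1\}$. Each constraint says that three literals $\pm\sigma_j$ are not all equal, and each variable occurs at most $\Delta$ times. A satisfiable formula gives a satisfiable system. Otherwise every assignment violates at least $\gamma M'$ constraints.

This is Dinur's quasilinear PCP theorem [5], followed by two standard reductions of linear size. A clause $p_1\vee p_2\vee p_3$ becomes the triples $(p_1,p_2,s)$ and $(-s,p_3,o)$, with a new variable $s$ and a common variable $o$ standing for "false". Occurrences are then bounded by expander replacement [18], with an equality $p=p'$ written as $(p,-p',-p')$.

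For $0<a\le1$ put

$$\omega:=a^2(\Lambda^3-1+a^{3/2})^{-1/3}.\tag{19}$$

Since $\Lambda^3-1+a^{3/2}\ge a^3\Lambda^3$, we have $\omega\le a/\Lambda$.

**Lemma 3.** Let $1/4\le\lambda\le1$, let $f:[0,\lambda]\to\mathbb R^2$ have slope at most $\Lambda$, and let $\chi(t)=\chi(0)+t$. Put $z:=|f_1|-\chi$ and $v:=(a-|f_2|)_+$. If $v(t_0)\ge a/2$ for some $t_0$, then

$$\Theta:=|z(0)|+|z(\lambda)|+\int_0^\lambda(|z|+v)\,\mathrm dt\ge c\,\omega.$$

P r o o f . Put $\eta:=\Lambda^2-1+a^{3/2}$. If $\eta\ge1$, then $\omega\le2a^2/\Lambda$. Also $v\ge a/4$ within distance $a/(4\Lambda)$ of $t_0$, so $\Theta\ge a^2/(16\Lambda)$.

Let $\eta<1$. Since $\omega\le a^2\eta^{-1/3}$, we may assume that $\Theta\le a^2\eta^{-1/3}$. Put $T:=a\eta^{-2/3}\le1$. If $t_0\ge2T$, choose $t_-\in[t_0-2T,t_0-T]$ with $|z(t_-)|\le\Theta/T$. Otherwise take $t_-:=0$, which satisfies the same bound. Choose $t_+$ to the right of $t_0$ in the same way.

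Almost everywhere $(1+\dot z)^2+\dot v^2\le\Lambda^2$, so $\dot v^2\le\eta-2\dot z$. Consequently,

$$\int_{t_-}^{t_+}\dot v^2\,\mathrm dt\le4\eta T+4\Theta/T\le8a\eta^{1/3}.$$

Put $\ell:=a\eta^{-1/3}/128\le T/128$. By the Cauchy–Schwarz inequality, $v\ge a/4$ at all points of $[0,\lambda]$ within distance $\ell$ of $t_0$. Thus $\Theta\ge a\ell/4\ge\omega/512$. □

The main difficulty is to connect many such segments in an arbitrary pattern, while one map of slope 1 has slope exactly 1 along each of them. We reduce this to a question about optimal assignments.

A *configuration* is a list $\xi=(\xi_i)$ of distinct points of $\mathbb Z^d$. A passage from $\xi$ to $\zeta$ is a *step* if there are rational numbers $\phi_i,\psi_i$ such that

$$D_{ij}:=|\xi_i-\zeta_j|^2-\phi_i+\psi_j\quad\text{satisfies}\quad D_{ii}=0,\qquad D_{ij}\ge1\ \ (i\ne j).\tag{20}$$

Thus $\phi,\psi$ are Kantorovich potentials that certify, with a margin, the optimality of the assignment $\xi_i\mapsto\zeta_i$.

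**Lemma 4.** Fix $d\ge2$. Every permutation of $\{0,\dots,2^q-1\}^d$ can be carried out in at most $Cq^2$ steps inside a cube of side $C2^q$. The steps and their potentials can be computed in time polynomial in $2^q$.

P r o o f . We begin with two kinds of steps. In each we specify $\phi$, and $D_{ii}=0$ determines $\psi$.

*Monotone maps.* Apply to each coordinate a strictly increasing integer-valued map, defined on the values that occur. For one coordinate, let $\mu$ be the piecewise linear interpolation of this map, and put $\phi(s):=2\int^s(t-\mu(t))\,\mathrm dt$. If $\xi_i$ and $\xi_j$ have coordinates $s$ and $s'$, the contribution to $D_{ij}$ is

$$2\int_{s'}^{s}(\mu(t)-\mu(s'))\,\mathrm dt.$$

It is 0 if $s=s'$ and at least 1 otherwise. Summing over the coordinates gives (20).

*Translations of distant clusters.* Suppose that the points form clusters, and that $\xi_i$ has offset $p_i$ from a reference point of its cluster. Let $\zeta_i=\xi_i+v_i$, with $v_i$ constant on each cluster. Assume that $|p_i|,|v_i|\le t$ for some $t\ge1$, and that points of different clusters are at least $4t$ apart. For $\phi_i:=-2\langle p_i,v_i\rangle$ we get

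$$D_{ij}=|\xi_i-\xi_j|^2-2\langle\xi_i-\xi_j,v_j\rangle+2\langle p_i,v_i\rangle-2\langle p_j,v_j\rangle.$$

This equals $|\xi_i-\xi_j|^2$ inside a cluster, and is at least $4t^2$ between clusters. So (20) holds.

*Block exchanges.* Given an integer $b\ge1$, write the points as $bz+p$, with $z\in\mathbb Z^d$ and $p\in\{0,\dots,b-1\}^d$. Split the values of $z$ into groups $2z'+\{0,1\}^d$. A *block exchange* permutes the values of $z$ arbitrarily within each group and keeps $p$. We claim that it takes a bounded number of steps.

Since $d\ge2$, each permutation of $\{0,1\}^d$ is realized by a continuous motion without collisions inside $(-1/4,5/4)^d$. Fix one motion for each of these finitely many permutations. When they are performed in all groups at once, the moving points stay a fixed positive distance apart. Magnify the motions by a large constant integer $B$, sample them at finitely many times, and round down to $\mathbb Z^d$. We obtain moves of at most 1 in each coordinate, with all mutual distances at least $6\sqrt d$.

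Now apply the monotone map $bz+p\mapsto Bbz+p$. Translate the blocks by $b$ times the above moves, which are steps with $t=b\sqrt d$. Finally undo the monotone map. This proves the claim.

*Permutations.* We use the perfect shuffle [20]. Take two coordinates with binary digits $s_1\dots s_q$ and $t_1\dots t_q$. Doubling the first gives $(s_1\dots s_q0,\ 0t_1\dots t_q)$. Swap their leading digits, and then their last digits. These are block exchanges with $b=2^q$ and $b=1$. Halving the second coordinate now gives

$$(s_2\dots s_qt_q,\ s_1t_1\dots t_{q-1}).$$

So a cyclic shift of the string $s_1\dots s_qt_q\dots t_1$ takes a bounded number of steps.

A permutation that changes only one specified binary digit can therefore be performed in $O(q)$ steps. Shift that digit to the last place of the first coordinate, make a block exchange with $b=1$, and complete the cycle of $2q$ shifts. By the theorem of Beneš [2], every permutation of $\{0,1\}^{dq}$ is a product of $2dq-1$ permutations of this kind, computable in time polynomial in $2^{dq}$. All configurations used lie in a cube of side $C2^q$. □

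P r o o f . [Proof of Theorem 2] Take the system of Proposition 2. We first work with maps $f:\mathbb R^k\to\mathbb R^2$, and rescale at the end. Let $e_1,e_2$ be the standard basis of $\mathbb R^2$.

*Tests.* A *test* consists of a segment or a point in $\mathbb R^k$, a unit vector $w\in\mathbb R^2$, and closed intervals $I(x)\subset[0,\infty)$. Its *cost* is the average of

$$\operatorname{dist}\big(|\langle w,f(x)\rangle|,\,I(x)\big)\tag{21}$$

over the segment or point. A *signal test* has $I=[a,2a]$. A *joint* between unit vectors $w$ and $w'$ is a test at one point, with vector $(w-w')/|w-w'|$ and $I=\{0\}$. We shall choose a spacing $h$ and put $a:=c_1h$, with a small rational constant $c_1$.

*Wires.* Let $k\ge3$ and $d:=k-1$. Choose $q$ so that $2^{qd}$ is a sufficiently large bounded multiple of $M'$. Index the occurrences of variables by $i\le3M'$, and place them in $\{0,\dots,2^q-1\}^d$ in two ways. In the first, the occurrences of each variable occupy consecutive points of a row. In the second, the three occurrences in each constraint do so.

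Lemma 4 joins these placements by steps $\xi^0,\xi^1,\dots,\xi^S$, with $S\le Cq^2$ and potentials $\phi^s,\psi^s$. We let the last step be the identity, with zero potentials. Multiply the points by $h=c2^{-q}$ and the potentials by $h^2$, so that all points lie in a set of diameter $1/2$. By (20), $\psi_i^s\le\phi_i^s\le\psi_j^s+1/4$ for all $i,j$. Adding a constant in each step, we may assume that all potentials lie in $[0,1/4]$.

Describe a pair $(x,u_1)$, where $x=(x_1,x')\in\mathbb R\times\mathbb R^d$, by the coordinates $[x^+,x^-,x']$, with $x^\pm:=x_1\pm u_1$. For the difference of two pairs,

$$Q:=|\Delta x|^2-(\Delta u_1)^2=\Delta x^+\Delta x^-+|\Delta x'|^2.\tag{22}$$

Wire $i$ is the polygonal line through the *nodes* $B_i^0,A_i^1,B_i^1,\dots,A_i^S,B_i^S$, where

$$B_i^0:=[0,0,\xi_i^0],\quad A_i^s:=[s+\phi_i^s,\,s-1,\,\xi_i^{s-1}],\quad B_i^s:=[s+\psi_i^s,\,s,\,\xi_i^s].\tag{23}$$

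The passage from potentials to rays in (23) is analogous to the design of two-reflector optical systems by optimal transport [7].

For two nodes, on wires $i$ and $j$, there are three possibilities.

- They have the same $x^-=s$. Then $Q=|\xi_i^s-\xi_j^s|^2$.
- They are $A_i^s$ and $B_j^s$, or the reverse. Then $Q$ is $h^2D_{ij}$ or $h^2D_{ji}$.
- Otherwise, in a suitable order, $\Delta x^+\ge3/4$ and $\Delta x^-\ge1$. Then $Q\ge3/4$.

Thus $Q=0$ for consecutive nodes of a wire, and

$$Q\ge0\ \text{ for all pairs of nodes},\qquad Q\ge h^2\ \text{ for nodes of different wires}.\tag{24}$$

Regard each wire as a line in $\mathbb R^k$ carrying the function $\chi:=u_1=(x^+-x^-)/2$, with values in $[0,5/8]$. Its segments have lengths in $[3/8,5/8]$, and $\chi$ changes at unit speed along each of them. On each segment put a signal test with $w=e_2$. On each segment, and separately at each node, put a test with $w=e_1$ and $I(x)=\{\chi(x)\}$.

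*Variables and constraints.* In the plane $x_1=0$, join consecutive wires of the same variable by *links* of length $h$. Each link carries a signal test with $w=e_2$.

The three wires of a constraint end at consecutive points of the plane $x_1=S$. Continue each in the direction $x_1$ to a *knee* at height $S+h$, with a signal test with $w=e_2$. Join the three knees by straight *legs* to an *apex*, placed at height $S+2h$ above the middle wire. We call these six segments a *tree*.

Let $\mathbf n_j:=(\cos\frac{2\pi j}3,\sin\frac{2\pi j}3)$, so that $\mathbf n_1+\mathbf n_2+\mathbf n_3=0$. On leg $j$ put a signal test with $w_j:=\pm\mathbf n_j$, taking the minus sign if the $j$th literal is negated. At its knee put a joint between $e_2$ and $w_j$.

There are $O(M'S)$ tests in all, and each belongs to one variable.

*A satisfiable system.* Take a satisfying assignment. On the wires of a variable with value $\sigma$, put $f:=(\chi,\sigma a)$. On its links put $f:=(0,\sigma a)$. At each of its knees, determine $f$ by $f_2=\langle w_j,f\rangle=\sigma a$. This gives $|f|\le5a$, since the first coordinate of $w_j$ has modulus at least $1/2$.

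The three literals of a constraint are not all equal. So there are three numbers with their signs, with moduli $a$ or $2a$, and with sum zero. At the apex, let $\langle\mathbf n_j,f\rangle$ be these numbers. Interpolate linearly along the segments of each tree. Every test now has cost zero.

We check that

$$|x-y|^2-|f(x)-f(y)|^2\ge0\tag{25}$$

for all the points used. When $x$ moves along a segment of a wire, the quadratic terms in (25) cancel, so the expression is affine in its position. Hence, among the points of the wires, only the nodes need to be checked.

For two nodes, (25) follows from (24) and $2a\le h$. A point of a link has $x^\pm=0$. By (22), it has $Q\ge0$ with every node or point of a link, and $Q\ge h^2$ if that point belongs to another variable. This again gives (25).

The trees have a fixed shape at scale $h$, are at least $h$ apart, and carry values of modulus at most $5a$. For small $c_1$, therefore, (25) holds between points of trees, including the nodes $B_i^S$. For the same reason $|f_1|\le x_1-S$ on the trees, that is, $x^\pm\ge S$ there. By (22), replacing $B_i^S$ by $A_i^S$ can only increase $Q$ with a point of a tree, and it does not change $f_2$. With every other node, and with every point of a link, a point of a tree has $Q\ge3/4\ge(\Delta f_2)^2$. This proves (25). By Kirszbraun's theorem, $f$ extends to $\mathbb R^k$ with slope at most 1.

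*An unsatisfiable system.* Let $\|f\|_L\le\Lambda$. Call a variable *intact* if $|\langle w,f\rangle|>a/2$ everywhere on its signal tests, and each of its joints costs at most $a/2$. For an intact variable, $\langle w,f\rangle$ has the same sign on all its signal tests. This follows from continuity and from the bound $|\langle w-w',f\rangle|\le a$ at the joints. Assign this sign to the variable, and assign the other variables arbitrarily.

If all variables of a constraint are intact, the three numbers $\langle\mathbf n_j,f\rangle$ at its apex have the signs of its literals. Their sum is zero, so the constraint is satisfied. By Proposition 2, at least $\gamma M'/\Delta$ variables are not intact.

The tests of each such variable cost at least $c\,\omega$ in total. Indeed, a failure at a joint costs $a/2$. A failure on a link or a tree costs at least $ca/\Lambda$, because these segments have length comparable to $a$. Both amounts are at least $c\,\omega$. A failure on a wire costs at least $c\,\omega$ by Lemma 3. Hence the mean cost of a test is at least $c\,\omega/S$.

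*The case $k=2$.* Put $h:=1/(3M'+2)$ and $S:=1$. Number the occurrences so that those in a constraint are consecutive. Occurrence $i$ gets the segment $[0,1]\times\{ih\}$, with a signal test with $w=e_2$. Attach the trees at $x_1=1$ as before. Variable $j$ gets the segment $\{jh\}\times[0,1]$, with a signal test with $w=e_1$. Where it crosses one of its own occurrences, put a joint between $e_1$ and $e_2$.

Given a satisfying assignment, put $f(x):=(f_1(x_1),f_2(x_2))$ on the unit square. Here $f_1$ and $f_2$ interpolate linearly the required values $\pm a$, and $f_1(1)=0$. Define $f$ on the trees as before. All costs vanish, and the slope is at most $Ca/h\le1$.

For an unsatisfiable system, the preceding argument applies, with each failure now costing at least $ca^2/\Lambda$. So the mean cost of a test is at least $ca^2/\Lambda$.

*The distribution.* Divide the positions, the values and the intervals by $S+1$, and translate the positions into $\mathcal X$. This preserves slopes and divides costs by $S+1$.

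Choose a test uniformly, and choose $X$ uniformly on it. Let $\pi Y_1$ be the angle of $w$ modulo $\pi$; all these values of $Y_1$ are rational. Let $Y_2$ be an endpoint of $I(X)$, chosen by a fair coin. Any further coordinates of $Y$ are zero. For $s\le s'$,

$$\tfrac12(|t-s|+|t-s'|)=\tfrac12(s'-s)+\operatorname{dist}(t,[s,s']).$$

Hence $R(f)$ equals an explicit constant $R_0$ plus the mean cost of the tests for $(f_1,f_2)$. This gives (i) and (ii). For an unsatisfiable system it gives

$$R_\Lambda^*-R_0\ge c\,\omega/S^2\ \ (k\ge3),\qquad R_\Lambda^*-R_0\ge ca^2/\Lambda\ \ (k=2).\tag{26}$$

We have $a\ge c(M')^{-1/(k-1)}$ and $S\le C\log^2(3M)$. If $a\ge Br$ with $B\ge1$, then by (6) and (19),

$$\omega^{-3}=(\Lambda^3-1)a^{-6}+a^{-9/2}\le2B^{-9/2}\varepsilon^{-3}.$$

For $k\ge3$ and large $C_0$, condition (9) makes $a/r$ larger than any prescribed multiple of $S^2$. For $k=2$, it makes $a^2/(\varepsilon\Lambda)$ larger than any prescribed constant. In both cases the right side of (26) is at least $4\varepsilon$.

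Finally, (21) has slope at most $\Lambda+1$ along each segment. Replace each segment by $\lceil C\Lambda/\varepsilon\rceil$ equally spaced points, repeat each point test equally often, and list both values of $Y_2$. This preserves (i) and (ii), and changes $R$ on $F_\Lambda$ by at most $\varepsilon$. So (iii) holds. The list is rational and is computed in time $\varepsilon^{-C}$. □

**Example 2.** (*Continuation of Example 1*) Take $k=3$, $m=2$ and the loss (4). By Proposition 1, exact minimization of $R_n$ over $F_1$ has error $O(n^{-1/5})$ in probability. Under ETH, the best rate of a polynomial-time procedure is $(\log n)^{-3/4+o(1)}$. Accuracy $\varepsilon$ takes time $\exp\{\varepsilon^{-4/3+o(1)}\}$ under the exact slope constraint, and $\exp\{\varepsilon^{-1+o(1)}\}$ if the slope may exceed it by any fixed factor greater than one.
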